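# SHARP ERROR BOUNDS FOR REGULARIZED MARKET SHARE EQUATIONS WITH MANY PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The market share equations of the pure characteristics demand model are set-valued stochastic equilibrium constraints. They become single-valued when each consumer's complementarity problem is regularized with a parameter $\varepsilon$. We determine how far this can move the demand shocks that solve the equations. Tastes have an arbitrary distribution on the unit ball of $\mathbb R^d$, utilities have uniformly bounded and Lipschitz gradients in the tastes, shocks are additive and unrestricted, and regularized choices are rescaled to be probabilities. For $n$ products and small $\varepsilon$, the worst-case error has exact order $\min\{n\varepsilon,\omega_d(\varepsilon)\}$, where $\omega_d(\varepsilon)$ is $\sqrt\varepsilon$ for $d=1$, of order $1/\log^2(1/\varepsilon)$ for $d=2$, and $1$ for $d\ge3$. The regularization therefore converges uniformly over all markets if and only if $d\le2$. We also find the exact worst-case order of the distance from a solution to the regularized feasible set when the equations are relaxed by a Euclidean or relative tolerance between $20\varepsilon$ and $1/32$. For $d\le2$ and tastes with connected support, the regularization and sampling limits can be taken together, uniformly in the numbers of products and markets.

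**Key words.** Stochastic equilibrium constraints, regularization, demand inversion, sample average approximation, error bound, critical values.

**AMS subject classifications.** 90C33, 90C15, 90C31, 49Q22.

## 1. Introduction.

Estimating a demand model requires finding the unobserved product qualities, or demand shocks, that explain the observed market shares. For the pure characteristics model of Berry and Pakes [4], Chen, Sun and Wets [7] write the estimation problem as

$$
\min_{x=(x^1,\theta)}\ \tfrac12\|x^1\|^2\quad\text{subject to}\quad \mathbb E[S(u_t(\xi,x))]\ni b_t,\quad t=1,\dots,T. \tag{1.1}
$$

Here $x^1$ collects the shocks, $\theta$ contains the taste parameters, $\xi$ is a random consumer, $u_t$ is the vector of utilities in market $t$, and $b_t$ is the vector of shares. The expectation is Aumann's, and

$$
S(u)=\operatorname{argmax}\{\langle s,u\rangle\mid \langle e,s\rangle\le1,\ s\ge0\}. \tag{1.2}
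$$

Building on the complementarity formulation in [18], they replace $S(u)$ by the first component of the unique solution $(s^\varepsilon(u),\gamma^\varepsilon(u))$ of the regularized linear complementarity problem (LCP)

$$
0\le s\ \perp\ \varepsilon s+\gamma e-u\ge0,\qquad 0\le\gamma\ \perp\ 1+\varepsilon\gamma-\langle e,s\rangle\ge0. \tag{1.3}
$$

They then relax the share equations by a tolerance $r$ and sample $N$ consumers. Their convergence theorem lets $N\to\infty$ and then $\varepsilon\downarrow0$. It concerns a fixed set of products, and it assumes that the regularized feasible sets come close to the solution set [7, Assumption 1].

Markets often contain many products [3], while the dimension $d$ of $\xi$ stays small. We ask whether $\varepsilon$ can be chosen without knowing the number of products or the distribution of consumers.

To make this precise, fix $\theta$ and one market with $n$ products, and write the utilities as $u_j(\xi,y)=v_j(\xi)+y_j$. The entries of $s^\varepsilon$ can add up to $1+\varepsilon\gamma^\varepsilon$, so we put $\bar s^\varepsilon=s^\varepsilon/(1+\varepsilon\gamma^\varepsilon)$ and compare

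$$
Y=\{y\mid \mathbb E[S(u(\xi,y))]\ni b\},\qquad Y^\varepsilon=\{y\mid \mathbb E[\bar s^\varepsilon(u(\xi,y))]=b\}. \tag{1.4}
$$

The difficulty is that small errors accumulate. Suppose that the data force one type of consumer to split in the ratio $1:3$ between two products. The exact model explains this by a tie, whereas (1.3) needs a utility difference of about $\varepsilon/2$. Along a chain of $m$ such splits, the shocks drift by about $m\varepsilon/2$. A long chain must fold up to fit in the space of tastes, and products that are brought close together begin to compete. How much this limits the drift depends on $d$.

Our main result determines the largest possible drift. Let $\xi$ lie in the unit ball, let the gradients $\nabla v_j$ be bounded by $1$ and $1$-Lipschitz, and let all shares, including that of the outside option, be positive. Then, for small $\varepsilon$,

$$
\sup\operatorname{haus}(Y^\varepsilon,Y)\asymp\min\{n\varepsilon,\omega_d(\varepsilon)\},\qquad
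\omega_d(\varepsilon)=\begin{cases}\sqrt\varepsilon,& d=1,\\ (1+\log(1/\varepsilon))^{-2},& d=2,\\ 1,& d\ge3.\end{cases} \tag{1.5}
$$

The distance is the Hausdorff distance in the maximum norm, and the supremum is over all such markets with at most $n$ products. To guarantee a small error $\eta$ for every $n$, one needs $\varepsilon$ of order $\eta^2$ when $d=1$ and $\log(1/\varepsilon)$ of order $\eta^{-1/2}$ when $d=2$. When $d\ge3$, no choice independent of $n$ suffices. The numerical examples in [7] use two-dimensional tastes, the borderline case.

We also treat the relaxed constraints, using $s^\varepsilon$ itself and $20\varepsilon\le r\le1/32$. For the distance from a point of $Y$ to the relaxed feasible set, the minimum in (1.5) acquires a third term. It is $\varepsilon r^{-2/3}$ for the Euclidean tolerance of [7]. It is $(\varepsilon/r)\log(1+r/\beta)$ for a relative tolerance on product shares that are at least $\beta$. Both orders are attained.

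The closest quantitative precedent is the theorem of Demange, Gale and Sotomayor [9] on approximate auctions, in which the price error is bounded by the bid increment times the number of items. The term $n\varepsilon$ in (1.5) is a bound of that kind. Later work on the regularized demand model [13], and the general stability theorem for Aumann integrals in [14], concern convergence for a fixed model. Demand inversion is also the dual of an optimal transport problem [6]. Estimates for exact and regularized transport potentials are known under conditions on densities and supports; see [1, 8, 12]. Ford [11] bounds the diameter of the set of exact potentials when one support is close to a set connected by curves of bounded length and curvature. The bound (1.5) needs no density, connectedness or uniqueness.

The transition between $d=2$ and $d=3$ comes from Sard's theorem. Our proof produces an interval of nearly critical values of the difference between two consumer surplus functions. The relevant classical results are Whitney's example [20], Bates's Sard theorem for functions with Lipschitz derivatives [2], and the theorem of Besicovitch and Schoenberg [5] that no plane arc satisfies a reverse Hölder inequality with exponent $1/2$. Covering estimates of Yomdin's type [21] give no decay when $d=2$. We obtain the logarithmic rate by applying the isoperimetric inequality at every scale.

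In Section 2, we study the solution function of (1.3) and compare two nearly optimal demands. Section 3 gives the upper bounds and applies them to the sample average approximation (SAA) of (1.1). In Section 4, we construct pure characteristics models that attain the bounds on the regularization error.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $e$ for the vector of ones. For sets of shocks, put

$$
\operatorname{exc}(U,V)=\sup_{y\in U}\inf_{y'\in V}\|y-y'\|_\infty,\qquad \operatorname{haus}(U,V)=\max\{\operatorname{exc}(U,V),\operatorname{exc}(V,U)\}.
$$

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors. The outside option has index $0$, with $u_0=v_0=y_0=0$.

## 2. The regularized LCP and nearly optimal demand.

The following hypothesis is in force throughout.

**Assumption 1.** *The law $P$ of $\xi$ is a probability measure on $\mathbb B$. For $j=1,\dots,n$, the function $v_j$ is differentiable on $\mathbb B$, $v_j(0)=0$, $\|\nabla v_j\|\le1$, and $\nabla v_j$ is $1$-Lipschitz. The shares $b_1,\dots,b_n$ and $b_0=1-\langle e,b\rangle$ are positive.*

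The condition $v_j(0)=0$ only fixes the origin of $y$, and it gives $|v_j|\le1$. The pure characteristics model corresponds to $v_j(\xi)=\langle c_j,\xi\rangle$ with $c_j\in\mathbb B$.

Call an alternative $j$ *$\delta$-optimal* if $u_j\ge\max_{0\le i\le n}u_i-\delta$. The matrix of (1.3) is positive definite, so its solution is continuous in $u$; see [7, Section 2]. Put $\bar s^\varepsilon_0=1-\langle e,\bar s^\varepsilon\rangle$.

**Lemma 2.1.** *Let $0<\varepsilon\le1/10$. The numbers $\bar s^\varepsilon_0,\dots,\bar s^\varepsilon_n$ form a probability vector. If $\bar s_0^\varepsilon>0$, then $\gamma^\varepsilon=0$ and $u\le\varepsilon e$. If $u\le5e$, then*

$$
\bar s^\varepsilon\le s^\varepsilon\le(1+5\varepsilon)\bar s^\varepsilon, \tag{2.1}
$$

*and every alternative with positive probability is $2\varepsilon$-optimal.*

*Proof.* The conditions (1.3) say that

$$
s_j^\varepsilon=(u_j-\gamma^\varepsilon)_+/\varepsilon,\qquad \langle e,s^\varepsilon\rangle\le1+\varepsilon\gamma^\varepsilon, \tag{2.2}
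$$

with equality in the second relation when $\gamma^\varepsilon>0$. This proves the first two assertions.

Let $u\le5e$. If $\gamma^\varepsilon>0$, some $s_j^\varepsilon$ is positive, so $\gamma^\varepsilon<u_j\le5$. This gives (2.1) and $s^\varepsilon\le2e$. Hence all utilities are at most $\gamma^\varepsilon+2\varepsilon$, while each alternative with positive probability has utility at least $\gamma^\varepsilon$. □

**Remark.** Either rescaling or a tolerance is needed. Take $n=d=1$ and $v_1(\xi)=\xi$, and let $\xi=\pm1/2$ with equal probabilities. At $y=0$ the unscaled share is $(1+\varepsilon/2)/(2+2\varepsilon^2)>1/2$. The exact model produces this share only at $y=1/2$.

**Definition 2.2.** *A mapping $\Psi:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph and nonempty convex values is a $\delta$-demand if the following holds. Whenever $b'\in\Psi(y)$, there is a random pair $(\xi,\kappa)$ such that $\xi$ has law $P$, the alternative $\kappa$ is almost surely $\delta$-optimal for $u(\xi,y)$, and $\Pr(\kappa=j)=b_j'$ for $j=1,\dots,n$.*

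The mapping $\Phi(y)=\mathbb E[S(u(\xi,y))]$ is the subdifferential of the finite convex function $y\mapsto\mathbb E[\max_{0\le j\le n}u_j(\xi,y)]$, by the interchange rule [19]. It is therefore a $\delta$-demand for every $\delta\ge0$.

For the regularized model, define

$$
\Phi^\varepsilon(y)=\mathbb E\big[\bar s^\varepsilon\big(u-(\max\nolimits_j u_j-5)_+e\big)\big],\qquad u=u(\xi,y).
$$

The subtraction preserves utility differences between products. When it is active, the outside option receives no mass. Thus $\Phi^\varepsilon$ is a $2\varepsilon$-demand by Lemma 2.1. The subtraction is inactive when $y\le4e$.

Because $b_0>0$, every $\delta$-demand satisfies

$$
b\in\Psi(y)\quad\Longrightarrow\quad y\le(1+\delta)e. \tag{2.3}
$$

Lemma 2.1 likewise gives $y\le(1+\varepsilon)e$ on $Y^\varepsilon$. Consequently $Y=\Phi^{-1}(b)$ and $Y^\varepsilon=(\Phi^\varepsilon)^{-1}(b)$.

Let $M_d(R)$ be the largest number of points $z_1,\dots,z_m\in R\mathbb B$ that satisfy

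$$
\|z_i-z_j\|^2\ge|i-j|\qquad\text{for all } i,j. \tag{2.4}
$$

The next lemma reduces the comparison of two demands to this packing problem.

**Lemma 2.3.** *Let $\Psi,\Psi'$ be $\delta$-demands with $0<\delta\le1/2$. Let $b\in\Psi(y)$ and $\tau_1,\dots,\tau_n>0$. There is $h\in\mathbb R^n$ such that*

$$
b':=(b_j-\tau_jh_j)_{j=1}^n\in\Psi'(y+h). \tag{2.5}
$$

*Put $h_0=0$ and $H=\|h\|_\infty$, and include $h_0$ in $\min h$ and $\max h$. Let $J_\lambda=\{j\mid h_j>\lambda\}$ for $\lambda\ge0$, and $J_\lambda=\{j\mid h_j\le\lambda\}$ for $\lambda<0$. Then:*

*(a) For $\min h\le\lambda<\max h$,*

$$
\sum_{j:\ \lambda<h_j\le\lambda+2\delta}b_j\ \ge\ \sum_{j\in J_\lambda}\tau_j|h_j|\ >\ 0.
$$

*(b) $H\le2n\delta$, $\ H^3\le16\delta\|h\|^2$, and $\sum_j\tau_jh_j^2\le2\delta$.*

*(c) $H\le6\delta M_d(2/\sqrt\delta)$.*

*(d) $y+h\le4e$.*

*Proof.* The mapping $h\mapsto\{((b_j-b'_j)/\tau_j)_j\mid b'\in\Psi'(y+h)\}$ sends the box $\prod_j[-1/\tau_j,1/\tau_j]$ into itself. Kakutani's theorem gives (2.5).

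Let $(\xi,\kappa)$ represent $b\in\Psi(y)$ and let $(\xi,\kappa')$ represent $b'\in\Psi'(y+h)$, with $\kappa,\kappa'$ conditionally independent given $\xi$. Adding their optimality inequalities gives

$$
h_\kappa\le h_{\kappa'}+2\delta\quad\text{almost surely}. \tag{2.6}
$$

Consider the event $E_\lambda=\{h_{\kappa'}\le\lambda<h_\kappa\}$. Since $0\notin J_\lambda$, (2.5) yields

$$
\Pr(E_\lambda)\ge\Pr(h_\kappa>\lambda)-\Pr(h_{\kappa'}>\lambda)=\sum_{j\in J_\lambda}\tau_j|h_j|. \tag{2.7}
$$

**(a)** The last sum is positive for $\min h\le\lambda<\max h$. On $E_\lambda$ we have $\lambda<h_\kappa\le\lambda+2\delta$, by (2.6).

**(b)** By (a), consecutive values among $h_0,\dots,h_n$ differ by at most $2\delta$. Hence $H\le2n\delta$. Also, at least $H/(4\delta)$ entries have modulus at least $H/2$, which gives the second inequality. Integrating (2.7) over $\lambda$ gives $\sum_j\tau_jh_j^2\le\mathbb E[(h_\kappa-h_{\kappa'})_+]\le2\delta$.

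**(c)** Assume $h\ne0$. On $E_\lambda$, the alternative $\kappa$ is $2\delta$-optimal for $u(\xi,y+h)$. Indeed, its utility under $y$ is at most $\delta$ below that of $\kappa'$, and $h_\kappa>h_{\kappa'}$.

Put $m=\lceil(\max h-\min h)/(6\delta)\rceil$ and $\lambda_i=\min h+6\delta(i-1)$ for $1\le i\le m$. Each $E_{\lambda_i}$ has positive probability. We can therefore choose $(\xi_i,j_i)$ such that $\lambda_i<h_{j_i}\le\lambda_i+2\delta$, and such that for consumer $\xi_i$ the alternative $j_i$ is $\delta$-optimal under $y$ and $2\delta$-optimal under $y+h$.

Let $i>k$. Compare $j_i$ with $j_k$ for consumer $\xi_i$ under $y$, and for consumer $\xi_k$ under $y+h$. With $g_i=\nabla v_{j_i}(\xi_i)$, the sum of the two inequalities gives

$$
\begin{aligned}
h_{j_i}-h_{j_k}-3\delta&\le v_{j_i}(\xi_i)-v_{j_i}(\xi_k)+v_{j_k}(\xi_k)-v_{j_k}(\xi_i)\\
&\le\langle g_i-g_k,\xi_i-\xi_k\rangle+\|\xi_i-\xi_k\|^2\\
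&\le\tfrac14\|(g_i+2\xi_i)-(g_k+2\xi_k)\|^2 .
\end{aligned}
$$

The last step is Minty's change of variables [16]. The left side is at least $6\delta(i-k)-5\delta\ge\delta(i-k)$. Thus the points $z_i=(g_i+2\xi_i)/(2\sqrt\delta)$ satisfy (2.4), and they lie in $(2/\sqrt\delta)\mathbb B$. Since $H\le6\delta m$, this proves (c).

**(d)** If $\max h=0$, use (2.3). Otherwise $E_0$ has positive probability, and on it $h_{\kappa'}\le0$. For every $j$, (2.3) then gives

$$
y_j+h_j-1\le u_j(\xi,y+h)\le u_{\kappa'}(\xi,y+h)+\delta\le2+2\delta.\qquad\square
$$

## 3. Error bounds for the regularized problems.

We first estimate $M_d$ and bound the error in (1.4). We then add a tolerance, and finally sampling.

### 3.1. Dependence on the dimension.

Points satisfying (2.4) are at least distance $1$ apart, and $m-1\le\|z_m-z_1\|^2$. Therefore

$$
M_1(R)\le2R+1,\qquad M_d(R)\le4R^2+1. \tag{3.1}
$$

In the plane the second bound can be improved. We use the isoperimetric inequality in the form $2\sqrt\pi\,\|f\|_{L^2}\le\|\nabla f\|_{L^1}$, valid for compactly supported Lipschitz functions on $\mathbb R^2$ [10].

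**Lemma 3.1.** *For $R\ge2$, one has $M_2(R)\le CR^2/\log^2R$.*

*Proof.* Let $z_1,\dots,z_m\in R\mathbb B$ satisfy (2.4), with $m\ge8$. Write $\rho(z)=\min_j\|z-z_j\|$, and let $\Omega_j$ be the Voronoi cell of $z_j$. For integers $k\ge0$, put

$$
\mu_k(j)=2^{-k}\int_{\Omega_j\cap\{\rho\le2^k\}}\rho(z)\,dz .
$$

Summing a geometric series gives

$$
\sum_{l=0}^k\mu_l(j)\le2\operatorname{area}(\Omega_j\cap\{\rho\le2^k\}). \tag{3.2}
$$

Call a set of $8\cdot4^k$ consecutive indices a $k$-block. When such blocks exist, let $\alpha_k$ be the smallest average of $\mu_k$ over a $k$-block, and put $A_k=\alpha_0+\dots+\alpha_k$. Each $\Omega_j$ contains the disc of radius $1/2$ about $z_j$, so $A_0\ge\pi/12$. We claim that

$$
\alpha_k\ge\sqrt{A_{k-1}}/23\qquad(k\ge1). \tag{3.3}
$$

Fix a $k$-block $I$ with midpoint $t$. Set $f_i=4^{k+1}-|i-t|$, so that $f_i>0$ exactly when $i\in I$, and define

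$$
f(z)=\max_{1\le i\le m}\big(f_i-4\|z-z_i\|^2\big)_+ .
$$

Suppose that $f(z)>0$, that $i$ attains the maximum, and that $z\in\Omega_j$. Put $\sigma=\|z-z_i\|$ and $\rho=\rho(z)$. Then

$$
4(\sigma^2-\rho^2)\le f_i-f_j\le\|z_i-z_j\|^2\le(\sigma+\rho)^2 .
$$

Hence $\sigma\le5\rho/3$, and $\|\nabla f\|\le14\rho$ almost everywhere. Moreover $4\rho^2\le4\sigma^2<f_i\le4^{k+1}$, so $\rho<2^k$. Finally $f_j\ge f_i-4\sigma^2>0$, so $j\in I$. It follows that

$$
\|\nabla f\|_{L^1}\le14\cdot2^k\sum_{j\in I}\mu_k(j). \tag{3.4}
$$

Let $I'$ be the middle half of $I$. It has $4^{k+1}$ elements and is a disjoint union of $l$-blocks for each $l<k$. For $j\in I'$, we have $f\ge2\cdot4^k-4^k=4^k$ on $\Omega_j\cap\{\rho\le2^{k-1}\}$. By (3.2),

$$
\|f\|_{L^2}^2\ge\frac{16^k}2\sum_{l<k}\sum_{j\in I'}\mu_l(j)\ge2\cdot64^kA_{k-1}. \tag{3.5}
$$

The isoperimetric inequality, (3.4) and (3.5) show that the average of $\mu_k$ over $I$ is at least $(\sqrt{2\pi}/56)\sqrt{A_{k-1}}$. This proves (3.3).

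Induction now gives $A_k\ge(k+1)^2/69^2$, because $k^2+3k\ge(k+1)^2$ for $k\ge1$. Take the largest $k$ with $8\cdot4^k\le m$. A $k$-block then has more than $m/4$ elements, and $2^k\le R$ by (3.1). Summing (3.2) over this block yields

$$
\tfrac14mA_k\le2\operatorname{area}\{\rho\le2^k\}\le8\pi R^2 .
$$

Thus $m\log^2m\le CR^2$. This proves the assertion when $m\ge R$, and the remaining case is immediate. □

Together, (3.1), Lemma 3.1 and Lemma 2.3(b),(c) show that the vector $h$ in (2.5) always satisfies

$$
\|h\|_\infty\le C\min\{n\delta,\omega_d(\delta)\}. \tag{3.6}
$$

**Theorem 3.2.** *Under Assumption 1, let $0<\delta\le1/2$. For any two $\delta$-demands $\Psi,\Psi'$, the sets $\Psi^{-1}(b)$ and $\Psi'^{-1}(b)$ are nonempty and*

$$
\operatorname{haus}\big(\Psi^{-1}(b),\Psi'^{-1}(b)\big)\le C\min\{n\delta,\omega_d(\delta)\}.
$$

*In particular, $\operatorname{haus}(Y^\varepsilon,Y)\le C\min\{n\varepsilon,\omega_d(\varepsilon)\}$ for $0<\varepsilon\le1/10$.*

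*Proof.* Let $b\in\Psi(y)$. Apply Lemma 2.3 with all $\tau_j=\tau$, and let $\tau\downarrow0$. The vectors $h$ obey (3.6). Since $\Psi'$ has closed graph, any cluster point satisfies $b\in\Psi'(y+h)$. Exchanging $\Psi$ and $\Psi'$ gives the opposite excess bound.

It remains to show that one of these inverse images, say $Y$, is nonempty. The convex function $\mathbb E[\max_j u_j(\xi,y)]-\langle b,y\rangle$ is at least

$$
\Big(\min_{0\le j\le n}b_j\Big)\Big(\max_{0\le j\le n}y_j-\min_{0\le j\le n}y_j\Big)-1 .
$$

It therefore has a minimizer, and its minimizers form $Y$. The last assertion follows with $\delta=2\varepsilon$. □

### 3.2. The effect of a tolerance.

We return to the unscaled solution $s^\varepsilon$ and consider

$$
\begin{aligned}
Y^{\varepsilon,r}_{\rm abs}&=\{y\mid \|\mathbb E[s^\varepsilon(u(\xi,y))]-b\|\le r\},\\
Y^{\varepsilon,r}_{\rm rel}&=\{y\mid |\mathbb E[s_j^\varepsilon(u(\xi,y))]-b_j|\le rb_j,\ j=1,\dots,n\}.
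\end{aligned}
$$

The first is the constraint used in [7]. The second remains informative when some shares are tiny, as happens in simulations of this model [15]. The next theorem verifies the approximation hypothesis of [7], with a rate, when the shocks are unrestricted.

**Theorem 3.3.** *Under Assumption 1, let $0<20\varepsilon\le r\le1$ and $0<\beta\le\min_{1\le j\le n}b_j$. Then*

$$
\operatorname{exc}(Y,Y^{\varepsilon,r}_{\rm abs})\le C\min\{n\varepsilon,\ \omega_d(\varepsilon),\ \varepsilon r^{-2/3}\}, \tag{3.7}
$$

$$
\operatorname{exc}(Y,Y^{\varepsilon,r}_{\rm rel})\le C\min\Big\{n\varepsilon,\ \omega_d(\varepsilon),\ \frac\varepsilon r\log\Big(1+\frac r\beta\Big)\Big\}. \tag{3.8}
$$

*Proof.* Fix $y\in Y$ and use Lemma 2.3 with $\Psi=\Phi$, $\Psi'=\Phi^\varepsilon$ and $\delta=2\varepsilon$. By part (d) and (2.1),

$$
b'\le\mathbb E[s^\varepsilon(u(\xi,y+h))]\le(1+r/4)b'. \tag{3.9}
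$$

The first two terms of each minimum come from (3.6), whatever the choice of the $\tau_j$.

For (3.7), take $\tau_j=r^2/(8\delta)$. Part (b) gives $\|h\|\le4\delta/r$, and hence $\|b'-b\|\le r/2$. By (3.9), $y+h\in Y^{\varepsilon,r}_{\rm abs}$. Part (b) also gives $H^3\le256\delta^3/r^2$, as required.

For (3.8), put $H_*=(40\delta/r)\log(1+r/\beta)$ and $\tau_j=rb_j/(2H_*)$. We claim that $H\le H_*$. It then follows that $|b'_j-b_j|\le rb_j/2$, and (3.9) gives $y+h\in Y^{\varepsilon,r}_{\rm rel}$.

Suppose that $\max h>H_*$, and let $B(\lambda)=\sum_{j\in J_\lambda}b_j$. For $H_*/2\le\lambda\le H_*$, part (a) gives

$$
B(\lambda)-B(\lambda+2\delta)\ge\tfrac r4B(\lambda)>0 .
$$

The left side is a nonzero sum of product shares, so it is also at least $\beta$. Averaging the two bounds, we obtain

$$
B(\lambda)+\beta/r\ge(1+r/8)\big(B(\lambda+2\delta)+\beta/r\big).
$$

This can be iterated at least $H_*/(4\delta)$ times. Since $0\le B\le1$ and $\log(1+r/8)\ge r/9$, it implies $H_*\le(36\delta/r)\log(1+r/\beta)$, a contradiction.

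If $\min h<-H_*$, use $-H_*\le\lambda\le-H_*/2$ instead. The intervals $(\lambda,\lambda+2\delta]$ miss $0$ because $H_*>4\delta$. The same recursion holds with $B(\lambda)$ and $B(\lambda+2\delta)$ exchanged, and it gives the same contradiction. □

### 3.3. The SAA-regularized problem.

Consider (1.1) with $T$ markets, each having at most $n$ products, and

$$
u_{tj}(\xi,x)=v_{tj}(\xi,\theta)+x^1_{tj}.
$$

The parameter $\theta$ ranges over a nonempty set $\Theta$, and $x^1$ is unrestricted. Let $D(\theta)$ be the set of feasible $x^1$. Let $D_N^\varepsilon(\theta)$ be the corresponding set for the equations

$$
\frac1N\sum_{i=1}^N\bar s^\varepsilon(u_t(\xi^i,x))=b_t,\qquad t=1,\dots,T,
$$

where the $\xi^i\in\mathbb B$ are independent draws from $P$, with empirical law $P_N$. Denote by $V$ and $V_N^\varepsilon$ the infima over $\theta$ and feasible $x^1$ of the root mean square of the entries of $x^1$. This objective has the same minimizers as that of (1.1).

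Recall that $W_\infty(P_N,P)$ is the least $w$ for which the two laws have a coupling that moves no point farther than $w$.

**Theorem 3.4.** *Suppose that, for every $t$ and $\theta$, Assumption 1 holds for the functions $v_{tj}(\cdot,\theta)-v_{tj}(0,\theta)$ and the shares $b_t$. If $\varepsilon>0$ and $\Delta=\varepsilon+W_\infty(P_N,P)\le1/10$, then*

$$
|V_N^\varepsilon-V|\le\sup_{\theta\in\Theta}\operatorname{haus}(D_N^\varepsilon(\theta),D(\theta))\le C\min\{n\Delta,\omega_d(\Delta)\}.
$$

*If $d\le2$ and the support of $P$ is connected, both errors tend to zero almost surely as $\varepsilon\downarrow0$ and $N\to\infty$ in any manner. The convergence is uniform in $n$, $T$, the utilities and the shares.*

*Proof.* Moving a consumer by $w$ changes each utility by at most $w$. After coupling $P_N$ with $P$, the mapping $\Phi^\varepsilon$ formed with $P_N$ is therefore a $2\Delta$-demand for $P$. Apply Theorem 3.2 in each market. The first inequality holds because the root mean square is $1$-Lipschitz in the maximum norm.

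For the last assertion we recall why $W_\infty(P_N,P)\to0$. Partition the support into the Voronoi cells of a maximal $\eta$-separated subset. There are finitely many cells, each of positive probability and diameter at most $2\eta$. Call two cells adjacent when their closures meet; the resulting graph is connected.

The differences between the empirical and true masses of the cells tend to zero almost surely. They can be balanced by flows along a spanning tree, and these flows also tend to zero. Eventually each cell can supply its outflow from its own mass, so that $W_\infty(P_N,P)\le4\eta$. Now let $\eta\downarrow0$ along a sequence. □

## 4. Sharpness in the pure characteristics demand model.

We now show that linear utilities and finitely many consumer types attain the bounds for $Y^\varepsilon$ and those of Theorem 3.3. Products will be placed along a lattice path. The paths are Hilbert curves in which gaps have been opened, in the manner of Osgood's curve [17].

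**Lemma 4.1.** *For every $d\ge1$ and $R\ge2$, there is a path $w_0=0,w_1,\dots,w_{m^*}$ in $\mathbb Z^d\cap R\mathbb B$ with unit steps such that*

$$
|i-j|\le40\|w_i-w_j\|^2\quad\text{for all }i,j,\qquad m^*\ge\max\{1,\ cR^2\omega_d(R^{-2})\}. \tag{4.1}
$$

*Proof.* For $d=1$ take a straight path. For $d>3$ use the path for $d=3$. So let $d\in\{2,3\}$, and define

$$
g_k=\lceil2^{dk/2}\rceil,\qquad L_0=1,\qquad L_{k+1}=2L_k+g_k .
$$

Since $2^{d/2}\le3$, induction gives $L_k\ge g_k$, and hence $L_{k+1}\le3L_k$.

We construct a path $\Gamma_k$ in $[0,L_k]^d$ from $0$ to $(L_k,0,\dots,0)$, starting with a single step for $k=0$. The cube $[0,L_{k+1}]^d$ has $2^d$ corner cubes of side $L_k$, separated by gaps of width $g_k$. Label these cubes, and the vertices of each cube, by binary words. Visit them in the order below, placing in each an isometric copy of $\Gamma_k$ with the stated entry and exit vertices.

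| $d=2$: cube | 00 | 01 | 11 | 10 |
|---|---|---|---|---|
| entry | 00 | 00 | 00 | 11 |
| exit | 01 | 10 | 10 | 10 |

| $d=3$: cube | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |
|---|---|---|---|---|---|---|---|---|
| entry | 000 | 000 | 000 | 011 | 011 | 110 | 110 | 101 |
| exit | 001 | 010 | 010 | 111 | 111 | 100 | 100 | 100 |

Each exit faces the next entry across a gap. Joining them by straight segments gives $\Gamma_{k+1}$. The numbers of steps satisfy $m_{k+1}=2^dm_k+(2^d-1)g_k$, so

$$
2^{dk}\le m_k\le2^{dk}\Big(1+\sum_{l<k}g_l2^{-dl}\Big)\le5\cdot2^{dk}.
$$

We prove the first inequality of (4.1) by induction. Regard the corner cubes and the joining segments as the pieces of $\Gamma_{k+1}$. The inequality holds within each piece.

Two consecutive pieces meet at a vertex $o$, where the segment points away from the cube. For $w$ in one piece and $w'$ in the other, $\|w-w'\|^2\ge\|w-o\|^2+\|w'-o\|^2$. The inequalities for the two pieces can therefore be added.

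Two nonconsecutive pieces are disjoint products of intervals with endpoints in $\{0,L_k,L_k+g_k,2L_k+g_k\}$. Their distance is at least $g_k$, while $m_{k+1}\le40g_k^2$. This completes the induction.

Finally, solving the recursion gives $L_k=(k+2)2^{k-1}$ for $d=2$ and $L_k\le3\cdot2^{3k/2}$ for $d=3$. Take the largest $k$ with $\sqrt3L_k\le R$, so that $L_k\asymp R$. For $d=2$ we have $m_k\ge4L_k^2/(k+2)^2$ and $k+2\le C\log R$. For $d=3$ we have $m_k\ge L_k^2/9$. □

Let $0<\varepsilon\le10^{-4}$, and put $\delta=2\varepsilon$ and $\ell=\sqrt{640\delta}$. Apply Lemma 4.1 with $R=1/\ell$. Then

$$
m^*\ge\max\{1,\ c\,\omega_d(\varepsilon)/\varepsilon\},\qquad m^*\varepsilon\le1,
$$

where the second bound follows from $m^*\le40/\ell^2$. For $1\le m\le m^*$, define a market with $m$ products by

$$
c_j=\ell w_j,\qquad v_j(\xi)=\langle c_j,\xi\rangle,\qquad y^0_j=-\tfrac12\|c_j\|^2,\qquad j=0,\dots,m .
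$$

Consumer type $a\in\{1,\dots,m\}$ has taste $\xi_a=(c_{a-1}+c_a)/2$ and probability $p_a>0$. With $p_{m+1}=0$, the shares are

$$
b_j=\tfrac34p_j+\tfrac14p_{j+1}\quad(1\le j\le m),\qquad b_0=\tfrac14p_1 .
$$

Assumption 1 holds for this market.

At $y^0$, type $a$ is indifferent between $a-1$ and $a$. For every other $j$,

$$
u_a(\xi_a,y^0)-u_j(\xi_a,y^0)=\frac{\ell^2}2\langle w_j-w_{a-1},w_j-w_a\rangle\ge\frac{\ell^2}4\|w_j-w_a\|^2\ge4\delta|j-a| . \tag{4.2}
$$

The first inequality uses $\langle z+f,z\rangle\ge\|z\|^2/2$, which holds for a signed coordinate vector $f$ and every integer vector $z\ne-f$. Giving three quarters of type $a$ to alternative $a$, and the rest to $a-1$, shows that $y^0\in Y$.

**Lemma 4.2.** *In this market, let $y\le4e$ and $\bar b=\Phi^\varepsilon(y)$. If*

$$
\Big|\sum_{j\ge a}(\bar b_j-b_j)\Big|\le p_a/8,\qquad a=1,\dots,m, \tag{4.3}
$$

*then $y_j-y_j^0\ge j\varepsilon/4$ for every $j$.*

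*Proof.* Put

$$
\sigma_a=\tfrac34+p_a^{-1}\sum_{j\ge a}(\bar b_j-b_j)\in[\tfrac58,\tfrac78].
$$

Let $\kappa$ be the choice that sends type $a$ to $a$ with probability $\sigma_a$, and to $a-1$ otherwise. Comparing tail sums shows that $\kappa$ has shares $\bar b$. It is the only choice rule with these shares that confines each type $a$ to $\{a-1,a\}$. Let $\kappa'$ be the choice given by $\bar s^\varepsilon$. It is $\delta$-optimal under $y$ and has the same law as $\kappa$.

Write $h=y-y^0=\phi+\psi$, where $\phi_0=\psi_0=0$ and $\psi_a-\psi_{a-1}$ is $h_a-h_{a-1}$ truncated to $[-\delta,\delta]$. Consider type $a$.

If $\kappa'\in\{a-1,a\}$, then $\phi_{\kappa'}=\max\{\phi_{a-1},\phi_a\}$. Indeed, $\phi_{a-1}\ne\phi_a$ means that one of the two utilities exceeds the other by more than $\delta$.

If $\kappa'=j\notin\{a-1,a\}$, then for $i\in\{a-1,a\}$ the bound (4.2) gives

$$
\phi_j-\phi_i\ge4\delta|j-a|-\delta-\delta|j-i|\ge2\delta|j-a|-\delta>0 .
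$$

Thus $\phi_{\kappa'}\ge\phi_\kappa$, with strict inequality in the second case. The expectations are equal, so that case has probability zero. Type $a$ therefore has $\bar s_a^\varepsilon=\sigma_a$ and $\bar s_{a-1}^\varepsilon=1-\sigma_a$.

For $a\ge2$, (2.2) now yields

$$
h_a-h_{a-1}=\varepsilon(1+\varepsilon\gamma^\varepsilon)(2\sigma_a-1)\ge\varepsilon/4 .
$$

For $a=1$ the outside option is used, so $\gamma^\varepsilon=0$ and $h_1=\varepsilon\sigma_1\ge\varepsilon/4$. Summing proves the lemma. □

**Theorem 4.3.** *Let $d,n\ge1$ and $0<\varepsilon\le10^{-4}$. In (b) and (c), let $20\varepsilon\le r\le1/32$. Each of the following holds for some market that satisfies Assumption 1 and has linear utilities, finitely many consumer types and at most $n$ products.*

*(a) $\operatorname{exc}(Y,Y^\varepsilon)\ge c\min\{n\varepsilon,\omega_d(\varepsilon)\}$.*

*(b) $\operatorname{exc}(Y,Y^{\varepsilon,r}_{\rm abs})\ge c\min\{n\varepsilon,\omega_d(\varepsilon),\varepsilon r^{-2/3}\}$.*

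*(c) Given $0<\beta\le1/2$, every product share is at least $\beta$, and*

$$
\operatorname{exc}(Y,Y^{\varepsilon,r}_{\rm rel})\ge c\min\Big\{n\varepsilon,\ \omega_d(\varepsilon),\ \frac\varepsilon r\log\Big(1+\frac r\beta\Big)\Big\}.
$$

*Proof.* In each case we choose $m$ and $p$, and show that every $y$ in the regularized set satisfies $\|y-y^0\|_\infty\ge m\varepsilon/4$. Since $m\varepsilon\le1$, we may assume $\|y-y^0\|_\infty\le1$. Then $y\le e$, so (2.1) applies, and it suffices to verify (4.3).

**(a)** Take $m=\min\{n,m^*\}$ and $p_a=1/m$. Here $\bar b=b$.

**(b)** Take $m=\min\{n,m^*,\lfloor(10r)^{-2/3}\rfloor\}$ and $p_a=1/m$. By (2.1), the left side of (4.3) is at most

$$
\sqrt m\,r+5\varepsilon\le\tfrac54\sqrt m\,r\le\frac1{8m}.
$$

**(c)** Put $q=16r\le1/2$, let $p_a$ be proportional to $(1-q)^a$, and take

$$
m=\min\Big\{n,\ m^*,\ \max\Big\{1,\Big\lfloor\frac{\log(1+r/\beta)}{32r}\Big\rfloor\Big\}\Big\}.
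$$

By (2.1), $|\bar b_j-b_j|\le2rb_j$. The left side of (4.3) is therefore at most $2r\sum_{i\ge a}p_i\le2rp_a/q=p_a/8$.

It remains to check the shares. If $m=1$, then $b_1=3/4\ge\beta$. Otherwise $(1-q)^{-m}\le\exp(2qm)\le1+r/\beta$, and

$$
b_j\ge\tfrac34p_m\ge\frac34\cdot\frac q{(1-q)^{-m}-1}\ge12\beta.\qquad\square
$$

Theorems 3.2 and 4.3(a) prove (1.5).

**Remark.** The error in (a) is not confined to a few products. Treat $y^0$ as a known part of utility, so that $x^1=y-y^0$. Then (1.1) has optimal value zero. Every point of $Y^\varepsilon$ satisfies $y\le4e$, so by Lemma 4.2 its shocks have root mean square at least $m\varepsilon/7$.

**Remark.** The same obstruction affects other regularizations. Consider any rule that uses only $2\varepsilon$-optimal alternatives. Suppose that, when at most two alternatives qualify, it divides the consumer between them by a $(1/\varepsilon)$-Lipschitz function of their utility difference.

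For type $a$, choose differences $t_a^-,t_a^+\in[-2\varepsilon,2\varepsilon]$, with $t_a^+-t_a^-\ge\varepsilon/2$, at which alternative $a$ receives $1/4$ and $3/4$. Use either family as the increments of $y-y^0$. By (4.2), no other alternative is chosen, and for one of the families $|y_m-y_m^0|\ge m\varepsilon/4$. The resulting shares are also generated at $y^0$, with every type split. Complementary slackness forces all these ties to hold at any exact solution, so $y^0$ is the only one. The rule therefore has error at least $m\varepsilon/4$.

## 5. Concluding remarks.

Each regularized consumer loses at most $2\varepsilon$ in utility. The shocks inferred from those choices can be much less accurate, and (1.5) gives the exact worst case. Bounded tastes limit the accumulation of errors polynomially in one dimension and logarithmically in two. In higher dimensions the bound $n\varepsilon$ remains sharp until it is of order one.

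A tolerance changes this picture. For small $\varepsilon$, the Euclidean tolerance $r=20\varepsilon$ and an unrestricted number of products, Theorems 3.3 and 4.3 give the order $\varepsilon^{1/3}$ in every dimension $d\ge2$. Such a tolerance says little about products whose shares are below $r$. With a relative tolerance in $[20\varepsilon,1/32]$ and $d\ge3$, the worst-case excess vanishes exactly when $(\varepsilon/r)\log(1+r/\beta)\to0$.

These results concern bounded tastes and additive, unrestricted shocks. The extremal distributions depend on $\varepsilon$, so a fixed regular distribution may admit much better rates. We have not shown that the dependence on $W_\infty(P_N,P)$ in Theorem 3.4 is optimal. Sharp bounds for Gaussian tastes, and for the aggregated share constraints allowed in [7], are not addressed here.
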